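\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Multi-Terminal Fair Minimum Labeling:\\ Near-Optimal Activations from Boundedly Many Trees per Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Fair Minimum Labeling} (FML) asks for a cheapest set of timed edge activations in an undirected network under which a prescribed number of nodes from every group each reach at least $\rho$ terminals. Oettershagen and Michail showed that with one terminal the problem is static, and left the case $\rho\ge2$ open. We prove that, up to a factor $1+\eps$, time plays only a bounded role for every $\rho$. Every instance has a $(1+\eps)$-optimal solution that first gathers data at hubs along a forest and then, in each component, performs boundedly many tree broadcasts and single-edge exchanges. The bounds depend on $\eps$ alone. In particular, $2^{\Theta(1/\eps)}$ hubs per shared broadcast network are sufficient and sometimes necessary.

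Three algorithmic results follow. For any fixed number of terminals, an $\alpha$-approximation for single-terminal FML yields a $(1+\eps)\alpha$-approximation for every $\rho$. For any number of terminals, FML has an approximation scheme parameterized by $\rho$ and the total requirement. For a fixed number of groups and any number of terminals, it has a polynomial-time approximation scheme on graphs of bounded treewidth, and on unit-cost minor-free graphs when $\rho\ge2$ and some requirement is a constant fraction of the nodes. Finally, exact FML is W[1]-hard in the budget and the number of terminals, already for one group and $\rho=2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Systems that collect data rarely deliver it to a single place. Readings are replicated at several servers, and updates must reach a quorum. When every activation of a link costs energy, an operator has to decide which links to activate and in which order, while making sure that no group of participants is left out.

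Oettershagen and Michail~\cite{OM} formalized this task as \textbf{Fair Minimum Labeling (FML)}. In every group, a required number of nodes must each reach $\rho$ of the terminals along time-respecting paths. Their central observation concerns a single terminal. There an optimal solution is one tree, activated from the leaves to the root, so FML coincides with the static Covering Steiner problem. All of their algorithms rest on this fact. They identify $\rho\ge2$ as the regime in which the order of activations matters, and they leave multiple terminals as their first direction for future work.

For $\rho\ge2$, different nodes may reach different sets of terminals. Their routes may merge, split and merge again, and a shared activation is paid for only once. One can avoid this complexity by gathering and then broadcasting along a spanning tree of each component of the solution, but this may double the cost. The question is therefore how much temporal structure a solution needs in order to be nearly optimal. We show that a bounded amount suffices, whatever the graph, the groups, the terminals and $\rho$ may be.

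\textbf{We obtain the following results.}
\begin{itemize}
\item We prove a structure theorem for all instances of FML (Theorem~\ref{thm:structure}). At a loss of $1+\eps$, every component of a solution can be replaced by a forest that gathers data at $2^{\Oh(1/\eps)}$ hubs, followed by $2^{2^{\Oh(1/\eps)}}$ steps. Each step is a broadcast along a tree or an exchange across one edge. The exponential bound on the number of hubs is tight (Theorem~\ref{thm:hubs}).

\item We show that exact optimization becomes harder at $\rho=2$. With one group and unit costs, FML is W[1]-hard in the budget, the number of terminals and the group size together (Theorem~\ref{thm:hard}). For $\rho=1$ it is fixed-parameter tractable in the total requirement.

\item We reduce multi-terminal FML to single-terminal FML with the same number of groups, losing a factor $1+\eps$ (Theorem~\ref{thm:reduction}). The reduction is polynomial for every fixed number of terminals. In that case, additional terminals do not make FML harder to approximate.

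\item We give approximation schemes for any number of terminals. One is parameterized by $\rho$ and the total requirement and works on all graphs (Theorem~\ref{thm:pas}). For a fixed number of groups, we obtain polynomial-time schemes on graphs of bounded treewidth (Theorem~\ref{thm:tw}), and on unit-cost minor-free graphs with $\rho\ge2$ and a requirement linear in the number of nodes (Corollary~\ref{cor:minor}).
\end{itemize}

Appendix~\ref{app} contains the proofs deferred from the main text.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G=(V,E)$ is a connected simple undirected graph with $n$ nodes and positive rational edge costs $w$. We write $[k]=\{1,\dots,k\}$. The notation $\Oh_\eps(\cdot)$ hides factors depending only on $\eps$. Running times suppress a polynomial in the encoding length of the input.

A \emph{temporal labeling} $\lambda$ assigns a finite set $\lambda(e)$ of positive integer timestamps to each edge. Its \emph{cost} is $\sum_e w(e)|\lambda(e)|$, and its \emph{support} consists of the edges with $\lambda(e)\ne\emptyset$. A pair $(e,\tau)$ with $\tau\in\lambda(e)$ is a \emph{call}, and it costs $w(e)$. A \emph{temporal walk} is a walk along calls with strictly increasing timestamps. It is a \emph{temporal path} if it repeats no node. Every temporal walk contains a temporal path with the same ends. A node $u$ \emph{reaches} $v$ if there is a temporal walk, possibly empty, from $u$ to $v$.

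Breaking ties between equal timestamps destroys no temporal walk. We therefore treat a labeling as a totally ordered set of calls, which we call a \emph{schedule}. It is often convenient to speak of tokens. Each node starts with its own token, and in a call both endpoints learn all tokens known to either. Then $u$ reaches $v$ exactly when $v$ eventually knows the token of $u$.

\begin{observation}\label{obs:opposite}
Two temporal paths that traverse the same path of $G$ in opposite directions share at most one call.
\end{observation}
\begin{proof}
Of two shared calls, each would have to be earlier than the other.
\end{proof}

We use three known tools.
\begin{itemize}
\item[(T1)] Given $k$ node sets, a cheapest tree that meets all of them can be found in time $3^kn^{\Oh(1)}$. This is the Dreyfus--Wagner recurrence~\cite{DW}, started from the distances to the sets.
\item[(T2)] In time $2^{\Oh(k)}n^{\Oh(1)}$ one can list maps $V\to[k]$ such that every set of at most $k$ nodes is mapped injectively by one of them~\cite{AYZ,NSS}. We call the preimage of a value a \emph{class}.
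\item[(T3)] If $G$ excludes a fixed minor, then for every fixed $k\ge1$ one can partition $E$ in polynomial time into $k+1$ parts such that contracting any one part leaves a graph of treewidth $\Oh(k)$~\cite{DHK}.
\end{itemize}

\section{Related Work}\label{sec:related}

\textbf{Temporal Labeling and Gossip.}
Minimizing the number of labels under connectivity constraints goes back to Mertzios et al.~\cite{MMS} and Akrida et al.~\cite{AGMS}. Klobas et al.~\cite{KMMS} showed that Minimum Steiner Labeling, in which all terminals must reach each other, is NP-hard and fixed-parameter tractable in the number of terminals. Theorem~\ref{thm:hard} shows that this tractability does not extend to thresholds. Bellitto et al.~\cite{B1,B2} study arbitrary reachability requests when any two nodes may be joined. Several special cases of FML appear in gossip theory. Chang and Tsay~\cite{CT} treat threshold requirements on complete graphs, and Lee and Chang~\cite{LC} treat set-to-set broadcasting on complete graphs and trees. Gathering followed by broadcasting is the classical strategy in weighted networks~\cite{WS,DGV}. We know of no earlier $(1+\eps)$-structure theorem for threshold requirements on general graphs.

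\textbf{Group Requirements.}
Oettershagen and Michail~\cite{OM} obtain a $2|\C|$-approximation for one terminal and a set $\C$ of groups, by the union argument of Gupta and Srinivasan~\cite{GS}. The static problem has since seen progress. Belgi and Nutov~\cite{BN} approximate Covering Steiner within $\Oh(\log^2|\C|)$, and Gholami et al.~\cite{GHJMY} approximate $k$-MST and $k$-Steiner tree within $1+2\sqrt2/3+\eps$. For a fixed number of terminals, Theorem~\ref{thm:reduction} carries every such result over to all $\rho$.

\textbf{Structure Theorems for Steiner Problems.}
Borchers and Du~\cite{BD} proved that restricting the full components of a Steiner tree to $k$ terminals loses a factor $1+\Theta(1/\log k)$. Our trade-off for hubs has the same form. Averaging over scales, and the binary tree in our lower bound, follow their example. The closest algorithmic work is that of Chitnis, Feldmann and Manurangsi~\cite{CFM} on bidirected Steiner networks. They give a parameterized approximation scheme relative to the best \emph{planar} solution, and they rule out such a scheme in general under Gap-ETH. We need no assumption on the optimal solution. We use instead that calls are ordered in time and that all nodes face the same reachability condition.

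\section{The multi-terminal problem}\label{sec:fml}

We work with the weighted version of the problem from~\cite{OM}. The original version has $w\equiv1$, and both of our lower bounds hold for it.

\begin{definition}[FML~\cite{OM}]
An instance consists of $G$ and $w$, terminals $\T\subseteq V$, a threshold $\rho\in[|\T|]$, and groups $V_c\subseteq V$ with integer requirements $0\le q_c\le|V_c|$ for $c\in\C$. A node is \emph{satisfied} by a labeling if it reaches at least $\rho$ terminals. A labeling is \emph{feasible} if it satisfies at least $q_c$ nodes of $V_c$ for every $c$. The minimum cost of a feasible labeling is denoted by $\OPT$.
\end{definition}

\subsection{A structural characterisation up to $1+\eps$}\label{sec:structure}

We first describe the solutions to which we will restrict.

\begin{definition}[Steps, blocks and plans]\label{def:plan}
There are two kinds of \emph{step}. A \emph{broadcast} is a rooted subtree of $G$, all of whose nodes learn the tokens known to the root. An \emph{exchange} is an edge whose endpoints learn each other's tokens. The cost of a step is the total cost of its edges.

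A \emph{block} is a nonempty set $H\subseteq V$ of \emph{hubs} together with a sequence of steps that brings the token of each hub to at least $\rho$ terminals.

A \emph{plan} consists of a family of blocks and a forest $F$ in $G$ that contains all hubs and has a hub in each of its trees. It \emph{serves} the nodes of $F$, and it is \emph{feasible} if it serves at least $q_c$ nodes of each $V_c$. Its cost is $w(F)$ plus the costs of all steps of all blocks.
\end{definition}

Hubs in the same block share steps, whereas different blocks pay separately. For example, let $G$ consist of three paths joining a center to terminals $a$, $b$ and $t$, and let $\rho=2$. Broadcasting from $a$ to the center, from $b$ to the center, and from the center to $t$ gives a block with hubs $a$ and $b$. The hubs reach different pairs of terminals, and the last path is paid for once.

\begin{observation}\label{obs:plan}
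A plan can be turned in polynomial time into a labeling of the same cost that satisfies every served node.
\end{observation}
\begin{proof}
Root each tree of $F$ at a hub and call its edges in order of decreasing depth, as in~\cite{OM}. Then execute the blocks step by step, calling the edges of a broadcast in order of increasing depth. The token of a served node arrives at a hub before the first step, and from then on it accompanies the token of that hub.
\end{proof}

Our main result is an approximate converse with bounded blocks. For $\eps\in(0,1]$ put
\[
\mu=10\cdot2^{\lceil40/\eps\rceil},\qquad L=\bigl\lceil4\mu^2e^{4\mu/\eps}\bigr\rceil,
\]
and call a block \emph{small} if it has at most $\mu$ hubs and at most $L$ steps.

\begin{theorem}\label{thm:structure}
Let $\lambda$ be a labeling, and let $X$ be a connected component of the graph formed by $V$ and the support of $\lambda$. Suppose that $X$ contains a satisfied node and that the calls in $X$ cost $W$. Then there is a plan inside $X$ of cost at most $(1+\eps)W$ that has a single block, which is small, and serves all satisfied nodes of $X$.

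Consequently, every FML instance has a feasible plan of cost at most $(1+\eps)\OPT$ that is the union of at most $|\T|/\rho$ such single-block plans, lying in node-disjoint connected subgraphs of $G$.
\end{theorem}

The proof has two parts. The first reduces the number of hubs. We turn an early part of the schedule into a gathering forest, and we keep one node from each of its trees as a hub. A call is paid for twice only if it is early and a hub still needs it. The order of the calls lets us choose hubs for which this overlap is confined to the very beginning of their routes.

\begin{lemma}[Few hubs]\label{lem:hubs}
Let $\Lambda$ be a schedule of cost $W>0$ whose support forms a connected graph $X$. Let $S$ be a nonempty set of satisfied nodes of $X$, and let $J\ge1$ be an integer. There are a set $H\subseteq S$, a forest $F$ in $X$ and a subschedule $\Lambda'\subseteq\Lambda$ such that
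\begin{itemize}
\item[(i)] $F$ contains $S$, and every tree of $F$ contains a node of $H$;
\item[(ii)] $\Lambda'$ satisfies every node of $H$;
\item[(iii)] $|H|\le10\cdot2^J$ and $w(F)+w(\Lambda')\le(1+20/J)W$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s\in S$, let $B_s$ be the set of calls in which some node learns the token of $s$ for the first time. List these calls in order of time. Every initial segment forms a tree containing $s$, and the next call has an endpoint in that tree. Every call of $B_s$ is the last call of a temporal path from $s$ within $B_s$. In particular, $B_s$ alone satisfies $s$.

If $w(B_s)\le W/J$ for some $s$, take $H=\{s\}$, $\Lambda'=B_s$, and a spanning tree $F$ of $X$. From now on assume that $w(B_s)>W/J$ for all $s\in S$.

\emph{Clusters.} Let $0<a\le W/J$. Let $B_s^a$ be the longest initial segment of $B_s$ of cost at most $a$, and let $c_s^a$ be the next call of $B_s$. This call exists, and
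\begin{equation}\label{eq:next}
w(B_s^a)+w(c_s^a)>a.
\end{equation}
Say that a call \emph{feeds} every later call with which it shares an endpoint. Let $A_a$ be the smallest set of calls that contains all the sets $B_s^a$ and contains every call feeding one of its members. Consider the graph formed by $S$ and the edges of the calls in $A_a$. We call its components \emph{$a$-clusters}, and we let $N_a$ be their number. Every call of $A_a$ is joined to some $B_s^a$ by a chain of feeding calls, so every $a$-cluster meets $S$. The set $A_a$ grows with $a$.

\emph{Leaders.} We claim that every $a$-cluster $K$ contains a node $h\in S$, its \emph{leader}, with
\begin{equation}\label{eq:leader}
B_h\cap A_a=B_h^a.
\end{equation}
First let $s$ be any node of $S$ in $K$, and let $c\in B_s\cap A_a$. On the temporal path from $s$ that ends with $c$, each call feeds the next. The whole path therefore belongs to $A_a$. Hence all of $B_s\cap A_a$ lies in $K$.

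If $K$ has no edge, its only node thus satisfies~\eqref{eq:leader}. Otherwise let $c^*$ be the latest call of $A_a$ in $K$. It feeds no call of $A_a$, since such a call would be later and would also lie in $K$. By the minimality of $A_a$, we have $c^*\in B_h^a$ for some $h\in S$, and $h$ lies in $K$. Every call of $B_h\cap A_a$ lies in $K$ and so is no later than $c^*$. It therefore belongs to the initial segment $B_h^a$. This proves~\eqref{eq:leader}.

Let $H$ consist of one leader from each $a$-cluster, let $F$ consist of one spanning tree of each $a$-cluster, and let $\Lambda'=\bigcup_{h\in H}B_h$. Then (i) and (ii) hold, $|H|=N_a$, and~\eqref{eq:leader} gives
\begin{equation}\label{eq:overlap}
w(F)+w(\Lambda')\le w(A_a)+w(\Lambda')\le W+w(A_a\cap\Lambda')\le W+aN_a.
\end{equation}

\emph{Choosing the scale.} In every $a$-cluster $K$, choose an $(a/2)$-cluster and let $h$ be the leader of the latter. By~\eqref{eq:leader} at scale $a/2$, the set $D_K=B_h^a\setminus B_h^{a/2}$ is contained in $A_a\setminus A_{a/2}$. It lies in $K$, so the sets $D_K$ are disjoint. By~\eqref{eq:next}, we have $w(D_K)+w(c_h^a)>a/2$. Hence $w(D_K)\ge a/4$ or $w(c_h^a)>a/4$. The call $c_h^a$ has an endpoint in $K$, so each call plays this role for at most two clusters. It follows that
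\[
aN_a\le4\,w(A_a\setminus A_{a/2})+2a\,\bigl|\{c\in\Lambda: w(c)>a/4\}\bigr|.
\]
Sum this inequality over $a_j=2^{-j}W/J$ for $j=0,\dots,J-1$. The first terms add up to at most $4W$. A call $c$ contributes to the second term only when $a_j<4w(c)$, and these values $a_j$ sum to less than $8w(c)$. The second terms therefore add up to at most $16W$. So some $j$ has $a_jN_{a_j}\le20W/J$, and then $N_{a_j}\le20\cdot2^j\le10\cdot2^J$. With~\eqref{eq:overlap}, this gives (iii).
\end{proof}

Even the routes of two hubs may merge at many places. The second part removes all but boundedly many of these merges. We extract a few long walks so that all remaining walks are short. Each node is then supplied from a single long walk, and short links bring that walk the tokens it lacks.

\begin{lemma}[Few steps]\label{lem:steps}
Let $\Lambda$ be a schedule of cost $W$, let $H$ be a set of $p\ge1$ nodes, and let $\eta\in(0,1]$. There is a sequence of at most $4p^2e^{2p/\eta}$ steps in the support of $\Lambda$, of total cost at most $(1+\eta)W$, that brings the token of each $h\in H$ to every node that $h$ reaches in $\Lambda$.
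\end{lemma}

\begin{proof}
We track only the tokens of $H$ and identify them with their owners. Delete all calls in which neither endpoint knows a token. We may assume that some call remains.

\emph{Trunks.} Let $P_1$ be a temporal walk of maximum cost, let $P_2$ be one of maximum cost among the calls outside $P_1$, and so on. These walks are empty once no call is left. Let $M=\lceil pe^{2p/\eta}\rceil-p$. We have $\sum_iw(P_i)\le W$ and
\[
\sum_{N=0}^{M-1}\frac1{N+p}\ge\ln\frac{M+p}{p}\ge\frac{2p}{\eta}.
\]
Hence there is an $N<M$ for which $\ell=w(P_{N+1})$ satisfies
\begin{equation}\label{eq:trunks}
2p(N+p)\,\ell\le\eta W,\qquad N+p\le pe^{2p/\eta}.
\end{equation}
The \emph{events} are the calls of $P_1,\dots,P_N$, together with one \emph{start event} at each $h\in H$. Start events precede all calls and are ordered arbitrarily among themselves. The \emph{trunks} are the nonempty walks among $P_1,\dots,P_N$ and the $p$ single start events. All other calls are \emph{side calls}. Every temporal walk of side calls costs at most $\ell$.

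For an event $x$, let $V(x)$ be the set of its one or two nodes, and let $K(x)\ne\emptyset$ be the set of tokens that they know immediately after $x$ in $\Lambda$. Say that $x$ \emph{leads to} a node $v$ if some temporal walk from $V(x)$ to $v$, possibly empty, consists of side calls later than $x$. By taking the last event on a temporal walk from $h$, or the start event of $h$ if there is none, we obtain the following fact.
\begin{itemize}
\item[($*$)] If $v$ knows $h$ at some moment in $\Lambda$, then some event $z$ that has occurred by then has $h\in K(z)$ and leads to $v$.
\end{itemize}

\emph{Anchors.} Let $v$ be a node that eventually knows a token. Its \emph{anchor} is the latest event that leads to $v$. Fix a corresponding walk $Q_v$ of side calls. If $Q_v$ and $Q_{v'}$ share a call, in either direction, then we can switch walks at that call. Each of the two anchors then leads to both $v$ and $v'$, so the anchors are equal. Thus walks with different anchors share no call.

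For an event $x$, let $K^+(x)$ be the union of the following sets, over all events $y$ up to and including $x$ on the trunk of $x$: the set $K(y)$, and the final token sets in $\Lambda$ of all nodes anchored at $y$. The sets $K^+(x)$ are nonempty and grow along each trunk. Split each trunk into maximal \emph{segments} on which $K^+$ is constant. There are at most $p(N+p)$ segments.

\emph{Links.} Let $x$ be the first event on its trunk with $h\in K^+(x)$. Then $x$ is the first event of a segment. Unless $x$ is the start event of $h$, we claim that there are an event $z$ strictly earlier than $x$ with $h\in K(z)$ and a path of cost at most $2\ell$ from $V(z)$ to $V(x)$ in the support of $\Lambda$.

If $h\in K(x)$, then $x$ is a call and one of its endpoints knows $h$ just before $x$, so ($*$) gives the claim. Otherwise some node $v$ anchored at $x$ eventually knows $h$. By ($*$), an event $z$ with $h\in K(z)$ leads to $v$. The anchor is the latest event leading to $v$, and $z\ne x$ because $h\notin K(x)$. So $z$ is earlier than $x$. The side walks from $z$ and from $x$ to $v$ together contain the required path.

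We call this path, rooted at its end in $V(z)$, a \emph{link into $x$}. We choose at most one link for each trunk and token, so there are at most $p(N+p)$ links.

\emph{The steps.} Process the segments in the order of their first events. For a segment with first event $x$, do the following.
\begin{enumerate}
\item Broadcast along every link into $x$.
\item If $x$ is a call, perform the exchange on its edge.
\item Consider the graph formed by $V(x)$, the other calls of the segment, and the walks $Q_v$ of all nodes anchored in the segment. Each of its components meets $V(x)$, so there are at most two. Broadcast along a spanning tree of each, rooted in $V(x)$.
\end{enumerate}
We show by induction that afterwards all nodes of the segment, and all nodes anchored in it, know $K^+(x)$. By items 2 and 3, it suffices that each $h\in K^+(x)$ is known to some node of $V(x)$ after item 1. This is clear if $x$ is the start event of $h$. If $h$ belongs to the set $K^+$ of the preceding segment on the trunk, it holds because that segment has been processed and shares a node with $x$. Otherwise there is a link for $h$ from an event $z$ earlier than $x$. The segment of $z$ has been processed, and $h\in K(z)\subseteq K^+(z)$, so the link delivers $h$.

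By the definition of $K^+$, every node therefore learns all tokens that it learns in $\Lambda$. Each call of $\Lambda$ is used at most once in items 2 and 3, and by~\eqref{eq:trunks} the links cost at most $2\ell p(N+p)\le\eta W$. The number of steps is at most $4p(N+p)\le4p^2e^{2p/\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
If $W=0$, then $X$ is a single satisfied node, which we take as a hub with no steps. Otherwise apply Lemma~\ref{lem:hubs} to the calls and satisfied nodes of $X$, with $J=\lceil40/\eps\rceil$. Then apply Lemma~\ref{lem:steps} to $\Lambda'$ and $H$, with $\eta=\eps/2$. This gives a small block. Since $w(\Lambda')\le W$, the plan costs at most
\[
w(F)+(1+\eps/2)\,w(\Lambda')\le(1+\eps)W.
\]
For the second statement, do this in every component of an optimal labeling that contains a satisfied node. Each such component contains at least $\rho$ terminals.
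\end{proof}

\subsection{Tightness and complexity}\label{sec:hardness}

Lemma~\ref{lem:hubs} shows that $p$ hubs per block suffice for a ratio of $1+\Oh(1/\log p)$. This rate cannot be improved, even with unlimited numbers of blocks and steps.

\begin{theorem}\label{thm:hubs}
Let $p\ge1$ be an integer and let $d=\lceil\log_2p\rceil+1$. There is an FML instance with one group on a unit-cost tree in which every feasible plan with at most $p$ hubs per block costs at least $\bigl(1+\frac1{16d+17}\bigr)\OPT$.
\end{theorem}

In particular, Theorem~\ref{thm:structure} has no exact version. The next theorem shows that the additional structure of exact optima is also a computational obstacle.

\begin{theorem}\label{thm:hard}
Deciding whether $\OPT\le b$ is W[1]-hard for unit costs, one group $V_1$ and $\rho=2$, when parameterized by $b+|\T|+|V_1|$. Unless $\mathrm{FPT}=\mathrm{W[1]}$, these instances admit no $(1+\eps)$-approximation in time $f(\eps,|\T|,|V_1|)\,n^{\Oh(1)}$ for any computable $f$.
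\end{theorem}

Both proofs are in Appendix~\ref{app}. The second builds an instance in which every optimal labeling uses an entire subdivided clique, and then asks where this pattern can be placed in a larger graph.

\section{Approximation Algorithms}\label{sec:algorithms}

We fix $\eps\in(0,1]$ and search for plans with small blocks. By Observation~\ref{obs:plan}, it is enough to output a feasible plan.

\subsection{Computing a block}\label{sec:block}

The \emph{junctions} of a block are its hubs, the roots of its broadcasts and the endpoints of its exchanges. A small block has at most $\mu+2L$ junctions. Its \emph{skeleton} records the hubs, the kind of each step, the edge of each exchange, the root of each broadcast, and the set of junctions in each broadcast. Small blocks have $n^{\Oh_\eps(1)}$ possible skeletons. A skeleton determines what every junction knows after every step, and hence which tokens each broadcast carries.

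\begin{lemma}\label{lem:block}
Given a nonempty set $H$ of at most $\mu$ nodes, a cheapest small block with hub set $H$ can be computed in time $2^{\Oh_\eps(\rho)}n^{\Oh_\eps(1)}$.
\end{lemma}
\begin{proof}
Such blocks exist, since each hub can broadcast along a spanning tree. Fix a cheapest one. For each hub choose $\rho$ terminals that receive its token, and let $T^*$ be the set of all chosen terminals. Apply (T2) with $k=\mu\rho$, and try every map, every skeleton, and every assignment of a set of classes to each broadcast. For each broadcast use (T1) to find a cheapest tree that contains its junctions and a terminal from each assigned class. Simulate the resulting steps, and keep the cheapest sequence that forms a block. The running time is as claimed.

Consider the trial with a map injective on $T^*$, the skeleton of the fixed block, and, for each broadcast, the classes of the terminals of $T^*$ that it contains. No step becomes more expensive. By induction on the steps, every junction knows at least what it knows in the fixed block. Suppose that $t\in T^*$ receives the token of $h$ in the fixed block. If $t$ is a junction, it still does. Otherwise it receives the token in a broadcast, and the new tree gives the token to a terminal in the class of $t$. The $\rho$ terminals chosen for $h$ lie in distinct classes, so $h$ still reaches $\rho$ distinct terminals.
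\end{proof}

\subsection{Reduction to a single terminal}\label{sec:reduction}

\begin{theorem}\label{thm:reduction}
Suppose that single-terminal FML with $|\C|$ groups has a polynomial-time $\alpha$-approximation. Then FML with $|\C|$ groups has a $(1+\eps)\alpha$-approximation that runs in time $2^{\Oh_\eps(\rho)}n^{\Oh_\eps(|\T|/\rho)}$. The same holds when both problems are restricted to unit costs.
\end{theorem}
\begin{proof}
We may assume that some requirement is positive. Try every nonempty family of at most $|\T|/\rho$ hub sets of size at most $\mu$, and compute a block for each set by Lemma~\ref{lem:block}. Let $H$ be the union of the hub sets. Identify $H$ into a single terminal that belongs to no group, keeping a cheapest edge among parallel ones. Lower each requirement to $\max\{0,q_c-|V_c\cap H|\}$, and run the single-terminal algorithm. Take a spanning tree of the terminal's component in the support of its output. Undoing the identification gives a forest that completes the blocks to a feasible plan. Return the cheapest plan found.

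Consider the trial with the hub sets of Theorem~\ref{thm:structure}. Our blocks cost no more than the blocks of that plan. Its forest $F$ becomes connected when $H$ is identified, so the single-terminal instance has a solution of cost at most $w(F)$. Our forest therefore costs at most $\alpha w(F)$, and our plan costs at most $(1+\eps)\alpha\,\OPT$.
\end{proof}

The running time is polynomial for every fixed number of terminals. It is also polynomial when $|\T|=\Oh(\log n)$ and $\rho$ is at least a constant fraction of $|\T|$, as for majorities.

\begin{corollary}\label{cor:ratios}
For every fixed number of terminals, every $\rho$ and every fixed $\eps>0$, FML can be approximated in polynomial time within
\begin{itemize}
\item[(i)] $1.943\,|\C|$ for arbitrary requirements;
\item[(ii)] $\ln4+\eps$ if $q_c=|V_c|$ for all $c$;
\item[(iii)] $1+\eps$ if every node of $G$ must be satisfied.
\end{itemize}
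\end{corollary}
\begin{proof}
For (i), solve the single-terminal instance as in~\cite{GS,OM} by taking one rooted tree per group. Use the $(1+2\sqrt2/3+\delta)$-approximation for $k$-Steiner tree of~\cite{GHJMY}, with $\delta$ and $\eps$ sufficiently small. The root is enforced by attaching $n$ zero-cost leaves of the group to it and raising the positive requirement by $n$. In (ii), the single-terminal instances are Steiner tree instances, which can be approximated within $\ln4+\delta$~\cite{BGRS}. In (iii), they are minimum spanning tree instances.
\end{proof}

\subsection{A parameterized approximation scheme}\label{sec:pas}

Let $q=\sum_cq_c$. After discarding groups with $q_c=0$, we have $|\C|\le q$.

\begin{theorem}\label{thm:pas}
FML has a deterministic $(1+\eps)$-approximation that runs in time $2^{\Oh_\eps(\rho)+\Oh(q|\C|)}n^{\Oh_\eps(1)}$, for any number of terminals.
\end{theorem}
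\begin{proof}
The plan of Theorem~\ref{thm:structure} serves a set $S^*$ of at most $q$ nodes that meets all requirements. Apply (T2) with $k=q$. Try every map, every set $I$ of classes, and every assignment of a set $\C_i\subseteq\C$ to each $i\in I$ such that each $c$ belongs to at least $q_c$ of these sets. Let $U_i$ consist of the nodes of class $i$ that belong to all groups in $\C_i$, and discard the trial if some $U_i$ is empty. The sets $U_i$ are disjoint, so a plan that serves a node of each is feasible.

For each nonempty $Y\subseteq I$, compute a cheapest plan with one small block that serves a node of every $U_i$ with $i\in Y$. To do so, try every hub set $H$, apply Lemma~\ref{lem:block}, and use (T1) in the graph with $H$ identified to find the forest. Then find a partition of $I$ of minimum total cost by dynamic programming over subsets. Combine its plans, keeping a spanning forest of the union of their forests.

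In one trial the map is injective on $S^*$, the set $I$ consists of the classes of $S^*$, and the sets $\C_i$ are the group memberships of its nodes. The single-block plans of Theorem~\ref{thm:structure} then induce a partition of $I$ of cost at most $(1+\eps)\OPT$.
\end{proof}

By Theorem~\ref{thm:hard}, the exponent of $n$ must depend on $\eps$ unless $\mathrm{FPT}=\mathrm{W[1]}$, even for $\rho=2$. For $\rho=1$, a labeling only has to connect the counted nodes to $\T$. The same enumeration, with the single hub set $\T$ and no steps, then finds an exact optimum in time $2^{\Oh(q|\C|)}n^{\Oh(1)}$.

\subsection{Bounded treewidth and minor-free graphs}\label{sec:tw}

The dynamic program of~\cite{OM} handles trees with one terminal. Theorem~\ref{thm:structure} leaves only polynomially many roles that a node can play in a solution. This permits a dynamic program with no restriction on the terminals, the threshold or the requirements.

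\begin{theorem}\label{thm:tw}
On graphs of fixed treewidth $\tau\ge1$, FML has a deterministic $(1+\eps)$-approximation that runs in time $n^{\Oh_\eps(\tau)+\Oh(|\C|)}$.
\end{theorem}

The bound on the number of steps has a second use. An edge that is contracted before solving can afterwards be simulated by $\Oh(L)$ calls. With (T3), this gives the following result.

\begin{corollary}\label{cor:minor}
Fix an excluded minor, the number of groups and $\eps$. On graphs excluding this minor, a feasible labeling of cost at most $(1+\eps)\OPT+\eps\,w(E)$ can be computed in polynomial time. In particular, for every fixed $\gamma>0$ there is a polynomial-time approximation scheme for those of these instances that have unit costs, $\rho\ge2$ and $\max_cq_c\ge\gamma n$.
\end{corollary}

Both proofs are in Appendix~\ref{app}.

\subsection{Generalizations}\label{sec:general}

The proof of the first statement of Theorem~\ref{thm:structure} never counts terminals. It uses only that a node is satisfied whenever it reaches everything that some satisfied node reaches. The statement therefore holds, with the same $\mu$ and $L$, for any family $\mathcal Q$ of node sets, where a node is satisfied if it reaches all of some member of $\mathcal Q$ and blocks are defined accordingly. This covers weighted terminals and arbitrary quorum systems.

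Reversing the order of all calls reverses all temporal walks. Our algorithms and Theorem~\ref{thm:hard} thus also apply to dissemination, where each counted node must be reached \emph{from} $\rho$ terminals.

\section{Conclusion and future work}\label{sec:conclusion}

With one terminal, an optimal FML solution is a single tree. With any number of terminals and any threshold, a gathering forest and boundedly many trees per component come within $1+\eps$ of the optimum, although exact optimization is W[1]-hard already for $\rho=2$.

Two questions remain. Our bound on the number of steps is doubly exponential in $1/\eps$, and we do not know whether this is necessary. Moreover, the reduction to one terminal is not polynomial when $|\T|/\rho$ is unbounded or $\rho$ is superlogarithmic. Whether FML on general graphs becomes harder to approximate in those ranges is open.

\appendix
\section{Omitted Proofs}\label{app}

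\begin{proof}[Proof of Theorem~\ref{thm:hubs}]
Let $D=2^d\ge2p$. Take a complete binary tree with $D$ leaves, and call its inner nodes \emph{branch nodes}. If a non-root node has $k$ leaves in its subtree, replace the edge above it by a path of $16k$ edges. Each of the $d$ levels then has $16D$ edges. Join the root to a new node $t_1$ by a \emph{stem} of $16D$ edges, and append a path $t_1,\dots,t_D$. The terminals are the $D$ leaves of the binary tree and $t_1,\dots,t_D$. The group consists of these $D$ leaves, all of which are required, and $\rho=D+1$. Below, ``leaf'' always refers to the binary tree.

If every edge is called once, in order of decreasing distance from $t_D$, each leaf reaches itself and all $t_i$. Hence
\[
\OPT\le16(d+1)D+D.
\]
Every satisfied node reaches both a leaf and some $t_i$. Take a feasible plan with at most $p$ hubs per block, and its labeling from Observation~\ref{obs:plan}. Every leaf reaches $t_1$. Thus every subdivided edge and the stem are traversed upwards by a temporal path, which accounts for $16(d+1)D$ calls. It suffices to find $2D$ further calls.

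The steps of every block connect a leaf to $t_1$ and so contain the stem. If there are two blocks, this gives $16D$ further calls. Assume therefore that there is one block, with at most $D/2$ hubs.

Call a leaf \emph{free} if the path above it contains no hub, except possibly at its upper end. At least $D/2$ leaves are free. From a free leaf $v$ there is a temporal walk that first goes to a hub and then to a leaf. This walk visits a branch node. Let $x_v$ be the highest branch node that it visits. Then $x_v$ is an ancestor of $v$, and the walk later descends the entire path from $x_v$ to one of its children in the binary tree. If $x_v$ has $k$ leaves below it, this path has $8k$ edges. It is also traversed upwards, so by Observation~\ref{obs:opposite} it carries at least $8k-1\ge4k$ further calls.

Keep only those nodes $x_v$ that have no other such node above them. Their subtrees are disjoint and contain all free leaves. They therefore contribute at least $4\cdot D/2=2D$ further calls.
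\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from \textsc{Multicolored Clique}, which is W[1]-hard~\cite{book}. The input is a graph whose nodes are partitioned into $U_1,\dots,U_k$, and the question is whether there is a clique with one node in each part. We may assume that $k\ge3$ and that every two parts are joined by an edge. Put $\sigma=\binom k2+k$.

\emph{The pattern.} We first build an instance $G_0$ that depends only on $k$.
\begin{itemize}
\item There are nodes $v_1,\dots,v_k$, and each $v_i$ has a pendant terminal $t_i$.
\item Each pair $v_i,v_j$ is joined by a private path $P_{ij}$ with $2(\sigma+2)$ edges. A pendant node $s_{ij}$ is attached to its midpoint. Let $C$ be the number of edges so far.
\item At every inner node $u$ of every $P_{ij}$, attach a \emph{tail}: a private path of $C+2$ edges that ends in a terminal $z_u$.
\end{itemize}
The group consists of all $s_{ij}$ and all $z_u$. All of them are required, and $\rho=2$. The budget is $b=|E(G_0)|$, which is polynomial in $k$.

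One call per edge suffices. First call the tails, starting from their terminals, and the edges at the nodes $s_{ij}$. Then call each $P_{ij}$ from its midpoint outwards, and finally call the edges $v_it_i$. Each $s_{ij}$ reaches $t_i$ and $t_j$, and each $z_u$ reaches itself and some $t_i$.

\emph{Rigidity.} We claim that every feasible schedule of $G_0$ with at most $b$ calls has the following properties.
\begin{itemize}
\item[(a)] No group node other than $z_u$ reaches $z_u$.
\item[(b)] No temporal path traverses an entire $P_{ij}$.
\item[(c)] Every edge carries exactly one call.
\end{itemize}
Every $z_u$ reaches a second terminal, so every tail is traversed starting from its terminal. This takes $b-C$ calls. By Observation~\ref{obs:opposite}, traversing a tail in the other direction takes at least $C+1$ more. This proves (a).

By (a), every $z_u$ reaches some $t_i$. Hence each $P_{ij}$ has at most one edge without a call, since two would cut off an inner node with its tail. The tails and the edges at the nodes $s_{ij}$ all carry calls. So at most $\sigma$ edges carry no call, and the budget allows at most $\sigma$ edges with more than one.

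Suppose that (b) fails. Among all traversals of entire paths $P_{ij}$, choose one, $Q$, whose first call is latest. Say it runs from $v_i$ to $v_j$. Each half of $P_{ij}$ has $\sigma+2$ edges, so at least two of them carry exactly one call. By Observation~\ref{obs:opposite}, neither half can be traversed against the direction of $Q$. By (a), the node $s_{ij}$ has a temporal path to some $t_l$ with $l\ne j$. This path must run from the midpoint to $v_j$, and it shares a call with $Q$ on the way. From $v_j$ it then traverses another entire path $P_{jl'}$. That traversal starts later than $Q$, a contradiction. This proves (b).

By (a) and (b), the two terminals reached by $s_{ij}$ are $t_i$ and $t_j$, along the two halves of $P_{ij}$. Thus every edge carries a call, and the budget gives (c).

\emph{The instance.} Obtain $G$ from $G_0$ as follows. Replace $v_i$ by the nodes of $U_i$, each adjacent to $t_i$. Replace $P_{ij}$ by one private copy from $x$ to $y$ for each input edge $xy$ with $x\in U_i$ and $y\in U_j$. Make $s_{ij}$ adjacent to the midpoints of all these copies. Keep one tail for each $u$, and make the neighbor of $u$ on that tail adjacent to all copies of $u$. The terminals, the group and the budget are unchanged. Mapping every copy to its original sends edges of $G$ to edges of $G_0$, and each terminal and group node has exactly one preimage.

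A multicolored clique yields a copy of $G_0$ in $G$, and hence a feasible schedule with $b$ calls. Conversely, take a feasible schedule of $G$ with at most $b$ calls. Its image is a feasible schedule of $G_0$ with the same number of calls, so (a)--(c) hold for the image. In particular, $s_{ij}$ reaches $t_i$ and $t_j$ in $G$.

Consider a temporal path in $G$ from $s_{ij}$ to $t_i$. By (c), its image repeats no edge, so it neither enters a tail nor turns back. By (b), the image is the direct path along one half of $P_{ij}$. The path in $G$ therefore follows one half of a single copy of $P_{ij}$ and then moves to $t_i$. The same holds for $t_j$. By (c), there is only one call at $s_{ij}$, so both paths use the same copy. There is also only one call at each $t_i$, say on the edge $x_it_i$. The copy thus joins $x_i$ and $x_j$. This holds for all pairs, so $x_1,\dots,x_k$ form a clique.

The reduction takes polynomial time, and $b+|\T|+|V_1|$ is polynomial in $k$. Finally, a $(1+\eps)$-approximation with $\eps=1/(b+1)$ decides whether $\OPT\le b$, which gives the second statement.
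\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
We encode the plans of Theorem~\ref{thm:structure} by tags on the nodes. A node is either idle or carries the skeleton $\Sigma$ of a small block. The nodes carrying $\Sigma$ form its \emph{region}. A region has a \emph{connectivity layer}, a \emph{forest layer}, and one layer for each broadcast of $\Sigma$. For every layer, the tag of a node states either that the node is absent, or gives it a depth in $\{0,\dots,n-1\}$ and, if the depth is positive, a neighbor as its parent. There are $n^{\Oh_\eps(1)}$ tags. We impose the following conditions.
\begin{enumerate}
\item A parent carries the same skeleton and is present in the same layer, with depth one smaller.
\item Depth zero is allowed only for the first hub in the connectivity layer, for hubs in the forest layer, and for the prescribed root in a broadcast layer.
\item Every node of a region is present in its connectivity layer. A hub of $\Sigma$ that carries $\Sigma$ is present in the forest layer. A junction of $\Sigma$ that carries $\Sigma$ is present in exactly the broadcast layers that $\Sigma$ prescribes.
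\item Every nonempty region contains all junctions of its skeleton and, for each hub, at least $\rho$ terminals that finally know the token of that hub.
\item For every $c$, at least $q_c$ nodes of $V_c$ are present in forest layers.
\end{enumerate}
The final tokens of a node can be read from its tag. For a junction they are determined by $\Sigma$. For any other node they are the tokens carried by the broadcasts in whose layers it is present. Charge each node for its parent edges in the forest and broadcast layers, and charge the first hub of a region for the exchanges.

A tagging that meets these conditions describes a feasible plan of the same cost. Conversely, the plan of Theorem~\ref{thm:structure} gives such a tagging, with the components $X$ as regions and their spanning trees as connectivity layers. It therefore suffices to find a cheapest valid tagging.

We use dynamic programming on a nice tree decomposition with an empty root bag~\cite{book}. A state records the tags of the bag. For each skeleton occurring in the bag, it also records at most $\mu+1$ counters over the forgotten nodes of the region: one for junctions, and one per hub for terminals that know its token. Finally, it records $|\C|$ counters for condition 5. A node contributes to the cost and to the counters when it is forgotten. At a join, the tags must agree and the costs and counters are added.

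Conditions 1--3 concern one node or two adjacent nodes, so they are checked within bags. They force every region to be connected. The bags meeting a region therefore form a subtree of the decomposition. When the last bag node of a region is forgotten, the whole region has been counted, and we check condition 4 and discard its counters. Condition 5 is checked at the root. There are $n^{\Oh_\eps(\tau)+\Oh(|\C|)}$ states per bag, and each table is computed in time polynomial in this number.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minor}]
Apply (T3) with $k=\lceil3(L+1)/\eps\rceil$. Let $Z$ be a spanning forest of the graph formed by $V$ and the cheapest part. Then $w(Z)\le w(E)/(k+1)$. Call the trees of $Z$, including single nodes, \emph{cells}. Contract every cell, keeping a cheapest edge among parallel ones. The resulting graph $G'$ has bounded treewidth. Let each of its nodes count as many times as its cell has terminals, and likewise for the members of each group.

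Deleting the calls inside cells turns a feasible labeling of $G$ into one of $G'$. By Section~\ref{sec:general}, Theorem~\ref{thm:structure} holds with these multiplicities. So does the proof of Theorem~\ref{thm:tw}, where nodes now add their multiplicities to the counters. We obtain a feasible plan for $G'$ of cost at most $(1+\eps)\OPT$ that consists of plans with one small block each, lying in disjoint regions.

We execute this plan in $G$. Extend every tree of the forest and every broadcast by the cells that it meets, and root it at any node of its root cell. After the gathering phase, and after each step of a block, let every cell of that block's region share its tokens by gathering and broadcasting along its own tree. By induction, every node then knows all tokens that its cell knows in the plan for $G'$. The labeling is therefore feasible. Each edge of $Z$ receives at most $3(L+1)$ calls, so the additional cost is at most $\eps\,w(E)$.

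For the second statement, note that $w(E)=\Oh(n)$ for unit costs on minor-free graphs. If $\rho\ge2$, every satisfied node takes part in a call, so $\OPT\ge\gamma n/2$. The additive term is thus $\Oh(\eps/\gamma)\,\OPT$, and rescaling $\eps$ completes the proof.
\end{proof}

\end{document}
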